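# Conditional Optimization of Legendre Projection Estimates for Stochastic Differential Equations: A Short Proof by Scaling

Claude

*Autonomous unpublished manuscript*

**Abstract:** This article gives a short proof of Averina's theorem on the choice of the sample size, the step size, and the expansion length for the Legendre projection estimate of a marginal density of the solution to a stochastic differential equation (SDE). As in the original argument, the cost is minimized under a constraint on an error bound, the density has $r\ge1$ continuous derivatives on the estimation interval, and the weak error constant of the numerical method is common to all basis polynomials. One change of scale removes the required accuracy from the constraint and determines the orders of every minimizer. The error bound is derived from basic properties of Legendre polynomials, without an approximation theorem or an assumption on the variances. We also show that the theorem fails if optimality refers to the true error, and that its accuracy guarantee can fail without the common weak error constant.

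**Keywords:** stochastic differential equations; marginal probability density; projection estimate; Legendre polynomials; conditional optimization

**MSC:** 65C30; 62G07

## 1. Introduction

The distribution of the solution to an SDE is rarely known explicitly, so it is usually recovered from simulated paths [1]. Let

$$dX(t)=G(t,X(t))\,dt+\sigma(t,X(t))\,dW(t),\quad t\in[0,T];\qquad X(0)=X_0, \tag{1}$$

where $W$ is a standard Wiener process independent of $X_0$. We are interested in the density $p$ of one component $x$ of $X$ at a fixed positive time. Paths are simulated only up to that time, so we take it to be $T$.

Projection estimates of densities go back to N.N. Chentsov [2]. Their Legendre version was applied to integral equations in [3] and to SDEs by T. Averina [4]. For SDEs there are three parameters: the sample size $N$, the step size $h$, and the expansion length $m$. Theorem 2 of [4] gives the orders of these parameters that minimize the cost for a required accuracy $\gamma$.

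The proof in [4] bounds the truncation error by an approximation theorem [5, Theorem 4.10] and takes the variances of the basis polynomials to be uniformly bounded. It then ties $h$ to $N$ by an optimization theorem for a single functional [6] and equates the remaining error terms. The closest later result is due to Averina and K.A. Rybakov [7, Theorem 1]. It concerns exact samples, so there is no step size, and it also rests on a quoted approximation theorem and on equating error terms.

The proof below needs none of these ingredients. After $N$, $h$, and $m$ are rescaled, the constraint does not contain $\gamma$, and the rescaled minimizers are seen to stay between two positive constants. This proves minimality directly, for integer parameters and for all three at once. The truncation error is handled by integration by parts, and the variances by one use of the Cauchy–Schwarz inequality.

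The tools are classical. The error decomposition and the variance bound for exact samples belong to the standard theory of projection estimates [2]. The truncation bound is well known [8]; the integration by parts used for it appears, for example, in [9], and the resulting relation between coefficients appears in [7]. The trade-off between $h$ and $N$ for a single functional was studied by Duffie and Glynn [10].

Two conventions are used in the argument of [4] but are not written into the statement of its theorem. Optimality refers to the error bound, and the weak error constant does not depend on the degree of the polynomial. We state them in Sections 2 and 3, and the whole proof is in Section 4. Section 5, which is not needed for the proof, shows that neither convention can be omitted.

## 2. Numerical Methods for SDEs and the Conditional Optimization Problem

Apply a numerical method to (1) with $K$ steps of size $h=T/K$, and let $y$ be the resulting approximation of $x(T)$. We write $\mathrm E$ for the mean and $\mathrm D$ for the variance.

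**Definition 1.** *The method has weak order $q>0$ uniformly on a family of functions if there is a constant $L$ such that*

$$|\mathrm Es(y)-\mathrm Es(x(T))|\le Lh^q$$

*for all $K$ and all functions $s$ in the family.*

In the usual definition of weak order, $L$ may depend on $s$.

As in [4], the cost of simulating $N$ paths is a constant multiple of $S=NK$, and the error bound has the form

$$\Phi(N,h,m)=C_1\frac mN+C_2\,mh^{2q}+\frac{C_3}{m^{2r-1}}. \tag{2}$$

Here $r\ge1$ is an integer and $C_1,C_2,C_3$ are positive constants. This is the right-hand side of Formula (10) in [4].

**Definition 2.** *Let $0<\gamma\le1$. Positive integers $N,K,m$ are admissible if $\Phi(N,T/K,m)\le\gamma^2$. They are conditionally optimal if they minimize $S$ among admissible triples.*

Optimization with respect to an error bound is customary for functional Monte Carlo algorithms; see, e.g., [11]. We use an inequality in the constraint because the parameters are integers. The notation $A\asymp A'$ means that $A/A'$ lies between two positive constants independent of $\gamma$.

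## 3. The Projection Estimate of the Marginal Density

The density is estimated on an interval $[a,b]$. An affine change of variable affects only constants, so we take $[a,b]=[-1,1]$. The inner product and the norm of $L_2[-1,1]$ are denoted by $(\cdot,\cdot)$ and $\|\cdot\|$.

We use the following basic properties of the Legendre polynomials $\varphi_i$ on $[-1,1]$ [5]:

$$|\varphi_i|\le1,\qquad \varphi_i(\pm1)=(\pm1)^i,\qquad (2i+1)\varphi_i=(\varphi_{i+1}-\varphi_{i-1})'\quad(i\ge1). \tag{3}$$

The polynomial $\psi_i=\sqrt{i+1/2}\,\varphi_i$ has degree $i$, and $\psi_0,\psi_1,\dots$ form an orthonormal basis of $L_2[-1,1]$. We extend each $\psi_i$ by zero outside the interval. The expansion coefficients of $p$ are then $a_i=(p,\psi_i)=\mathrm E\psi_i(x(T))$.

Given independent copies $y^{(1)},\dots,y^{(N)}$ of $y$, the projection estimate and its error are

$$\bar p_m=\sum_{i=0}^m\bar a_i\psi_i,\qquad \bar a_i=\frac1N\sum_{j=1}^N\psi_i(y^{(j)}),\qquad B=\mathrm E\|p-\bar p_m\|.$$

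Algorithms 1 and 2 of [4] are two ways to compute this estimate, through sample moments and through the recurrence relation, respectively.

We assume that the method has weak order $q$ uniformly on the family $\{\psi_i\}$:

$$|\delta_i|\le Lh^q\quad\text{for all } i \text{ and } K,\qquad\text{where }\ \delta_i=\mathrm E\psi_i(y)-a_i. \tag{4}$$

We need (4) only through its consequence $\sum_{i\le m}\delta_i^2\le L^2(m+1)h^{2q}$. This is exactly how the weak order enters Formula (10) of [4], where the constant $C_2$ is independent of $m$.

**Remark 1.** If some sample values lie outside $[a,b]$, Remark 1 of [4] omits them from every sum except the one with index zero. For Algorithm 1, this amounts to moving them to the point $a$. Our proof uses nothing about $y$ except (4), so it applies with (4) read for the modified variable. For Algorithm 2, the effect is to replace $\bar a_0$ by $(b-a)^{-1/2}$. If $x(T)\in[a,b]$ almost surely, this is the exact coefficient and the error cannot increase. Otherwise this coefficient has the fixed error $(b-a)^{-1/2}\,\mathrm P(x(T)\notin[a,b])$, which [4] treats as negligible.

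## 4. Error Analysis and Optimal Parameters

Let $p\in C^r[-1,1]$, and let (4) hold. Jensen's inequality and Parseval's equality give

$$B^2\le\mathrm E\|p-\bar p_m\|^2=\sum_{i=0}^m\left(\frac{\mathrm D\psi_i(y)}N+\delta_i^2\right)+\sum_{i>m}a_i^2. \tag{5}$$

First, we bound the variances. Write $\psi_i^2=\sum_{k=0}^{2i}b_k\psi_k$. Then $\sum_k b_k^2=\|\psi_i^2\|^2\le\max\psi_i^2=i+1/2$. By (4) and the Cauchy–Schwarz inequality,

$$\mathrm D\psi_i(y)\le\mathrm E\psi_i^2(y)=(p,\psi_i^2)+\sum_{k=0}^{2i}b_k\delta_k\le\max_{[-1,1]}p+(2i+1)Lh^q. \tag{6}$$

Second, we bound the last sum in (5). Since $\varphi_{i+1}-\varphi_{i-1}$ vanishes at $\pm1$, integration by parts with (3) gives

$$(f,\psi_i)=\frac{(f',\psi_{i-1})}{\sqrt{(2i-1)(2i+1)}}-\frac{(f',\psi_{i+1})}{\sqrt{(2i+1)(2i+3)}},\qquad f\in C^1[-1,1],\quad i\ge1.$$

Both denominators exceed $i$. Hence, if the sequence $i^k(f',\psi_i)$ is square summable, so is $i^{k+1}(f,\psi_i)$. The coefficients of $p^{(r)}$ are square summable, so $r$ such steps give $\sum_i i^{2r}a_i^2<\infty$. Therefore $\sum_{i>m}a_i^2=O(m^{-2r})$.

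Substituting this bound, (4), and (6) into (5), we obtain, for all $N,K,m\ge1$,

$$B^2\le C\left((1+mh^q)\frac mN+mh^{2q}+\frac1{m^{2r}}\right), \tag{7}$$

where $C$ depends only on $p$, $r$, and $L$.

**Theorem 1** (Averina [4, Theorem 2]). *Fix an integer $r\ge1$, a number $q>0$, and positive constants in (2).*

*(i) Conditionally optimal parameters exist for every $\gamma\in(0,1]$, and all of them satisfy*

$$N_{opt}\asymp\gamma^{-\frac{4r}{2r-1}},\qquad h_{opt}\asymp\gamma^{\frac{2r}{q(2r-1)}},\qquad m_{opt}\asymp\gamma^{-\frac2{2r-1}}. \tag{8}$$

*(ii) If $p\in C^r[a,b]$ and (4) holds, then any parameters of the orders (8) give*

$$B=O(\gamma)=O\big(N^{-\frac{2r-1}{4r}}\big).$$

**Proof.** Put $M=\gamma^{-2/(2r-1)}\ge1$ and write

$$m=uM,\qquad N=vM^{2r},\qquad K=wM^{r/q}.$$

Relations (8) say that $u,v,w\asymp1$. Minimizing $S$ means minimizing $vw$. Since $\gamma^2=M^{1-2r}$, the constraint becomes

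$$C_1\frac uv+C_2T^{2q}\frac u{w^{2q}}+\frac{C_3}{u^{2r-1}}\le1, \tag{9}$$

which does not contain $\gamma$.

Each term in (9) is at most one. The third term bounds $u$ below by a positive constant, and the first two then do the same for $v$ and $w$.

Choose a large constant $U$, and then a large constant $V$, so that (9) holds whenever $u\in[U,U+1]$ and $v,w\in[V,V+1]$. Since $M\ge1$, some point of this box corresponds to integers $m,N,K$. Thus admissible triples exist, and the positive integer $S$ attains its minimum on them.

At any minimizer, $vw\le(V+1)^2$. The lower bounds for $v$ and $w$ therefore give upper bounds for both, and $u\le v/C_1$ by (9). This proves (i).

If $u,v,w\asymp1$, then $mh^q\asymp M^{1-r}\le1$. Every term in (7) is then $O(M^{1-2r})=O(\gamma^2)$. This proves (ii). $\square$

The constants in (2) can be chosen so that the conditionally optimal parameters give $B\le\gamma$. Indeed, the theorem gives $B\le c\gamma$ for some $c\ge1$, and multiplying $C_1,C_2,C_3$ by $c^2$ is the same as replacing $\gamma$ by $\gamma/c$.

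If the variances $\mathrm D\psi_i(y)$ are taken to be uniformly bounded, as in [4], then step (6) can be skipped. The factor $1+mh^q$ disappears from (7), and $B^2\le\Phi$ holds with suitable constants for all values of the parameters.

**Remark 2.** The proof bounds each of $N$, $K$, and $m$ from below at every admissible triple, and the orders (8) attain the three bounds simultaneously. Hence they also minimize, up to a constant factor, any cost that is a fixed polynomial in $N,K,m$ with nonnegative coefficients. An example is $N(K+m)$, which includes the evaluation of the polynomials.

## 5. Examples and the Role of the Assumptions

Suppose that $y$ has a density $p_h$ with $\|p_h-p\|\le Lh^q$. Then (4) holds, because $\delta_i=(p_h-p,\psi_i)$. For the Euler–Maruyama method, convergence of densities under smoothness and nondegeneracy conditions is studied in [12,13]. The following case can be checked directly.

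**Example 1.** *Let $dx=-x\,dt+\sqrt2\,dW$ and $T=1$, with $x(0)$ standard normal.*

The solution is stationary. The Euler–Maruyama approximations are centered Gaussian variables whose variances satisfy $d_0=1$ and $d_{n+1}=(1-h)^2d_n+2h$. These variances lie between $1$ and the fixed point $2/(2-h)\le1+h$. The derivative of the Gaussian density with respect to the variance is bounded for variances in $[1,2]$. Hence $\|p_h-p\|=O(h)$, and Theorem 1 applies with $q=1$ and any $r$.

The next example shows that the usual weak order cannot replace (4) in Theorem 1(ii).

**Example 2.** *Let $dx=-x\,dt$ and $T=1$, with $x(0)$ uniform on $[-e,e]$.*

Here $p=1/2$ on $[-1,1]$, so $p\in C^r[-1,1]$ for every $r$. The Euler method has bounded paths and a uniform pathwise error $O(h)$, so it has weak order one in the usual sense. For $K\ge2$, its output $y$ is uniform on $[-\theta,\theta]$, where

$$\theta=e(1-h)^{1/h}=1-h/2+O(h^2).$$

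For even $i\ge2$, the function $\psi_i$ is even and has zero integral. Therefore

$$\delta_i=-\frac{\sqrt{i+1/2}}{\theta}\int_\theta^1\varphi_i(z)\,dz.$$

Take $r\ge3$, $q=1$, and parameters of the orders (8). Then $m\asymp M$ and $h\asymp M^{-r}$, so $m^2h\to0$ as $\gamma\to0$. Induction in (3) gives $|\varphi_i'|\le i^2$. Thus, for small $\gamma$, we have $\varphi_i\ge1/2$ on $[\theta,1]$ for all $i\le m$, and $|\delta_i|\asymp h\sqrt i$ uniformly over even $i$ with $2\le i\le m$. By Jensen's inequality,

$$B\ge\|p-\mathrm E\bar p_m\|\ge\Big(\sum_{2\le i\le m,\ i\text{ even}}\delta_i^2\Big)^{1/2}\asymp mh\asymp\gamma\sqrt M.$$

Consequently, $B/\gamma\to\infty$.

**Remark 3.** The orders (8) are optimal for the bound (2), but not for the true error. Let $p\in C^r[a,b]$, let (4) hold, and take

$$m\asymp\gamma^{-1/r},\qquad N\asymp\gamma^{-2-1/r},\qquad h\asymp N^{-1/(2q)}.$$

Then $mh^q$ is bounded, and (7) gives $B=O(\gamma)$. Replacing $\gamma$ by a constant multiple gives $B\le\gamma$. Both here and in (8), the cost has the order $N^{1+1/(2q)}$. Since $2+1/r<4r/(2r-1)$, the present choice is cheaper in order. Theorem 2 of [4] must therefore be read in the conditional sense, as the title and the proof in that article indicate. For exact samples, these smaller orders of $m$ and $N$ were obtained in [7].

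## 6. Conclusions

The conditionally optimal orders in Averina's theorem follow from a single rescaling, after which the constraint does not depend on the required accuracy. The argument covers every minimizer and uses neither an optimization theorem for a single functional nor the rule of equating error terms. For a density in $C^r[a,b]$ and a method whose weak order is uniform on the Legendre basis, the accuracy of this choice follows from integration by parts and the Cauchy–Schwarz inequality. No assumption on the variances is needed, whereas the uniformity of the weak order cannot simply be dropped.

## References

1. Kloeden, P.E.; Platen, E. *Numerical Solution of Stochastic Differential Equations*; Springer: Berlin/Heidelberg, Germany, 1992.
2. Chentsov, N.N. *Statistical Decision Rules and Optimal Inference*; American Mathematical Society: Providence, RI, USA, 1982.
3. Mikhailov, G.A.; Korda, A.S.; Rogasinsky, S.V. Construction of effective randomized projective estimates for solutions of integral equations based on Legendre polynomials. *Dokl. Math.* **2022**, *106*, 475–478.
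4. Averina, T. Conditional optimization of algorithms for estimating distributions of solutions to stochastic differential equations. *Mathematics* **2024**, *12*, 586.
5. Suetin, P.K. *Classical Orthogonal Polynomials*; Nauka: Moscow, Russia, 1979.
6. Averina, T.A. *Statistical Modeling of Solutions of Stochastic Differential Equations and Systems with Random Structure*; SB RAS Publications: Novosibirsk, Russia, 2019.
7. Averina, T.; Rybakov, K. Analysis and conditional optimization of projection estimates for distribution of random variable using Legendre polynomials. *Algorithms* **2025**, *18*, 466; arXiv:2506.14822.
8. Canuto, C.; Quarteroni, A. Approximation results for orthogonal polynomials in Sobolev spaces. *Math. Comp.* **1982**, *38*, 67–86.
9. Wang, H. New error bounds for Legendre approximations of differentiable functions. *arXiv* **2021**, arXiv:2111.03833.
10. Duffie, D.; Glynn, P. Efficient Monte Carlo simulation of security prices. *Ann. Appl. Probab.* **1995**, *5*, 897–905.
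11. Shkarupa, E.V. Error estimation and optimization of functional algorithms of a random walk on a grid applied to the Dirichlet problem for the Helmholtz equation. *Sib. Mat. Zh.* **2003**, *44*, no. 5. (In Russian)
12. Bally, V.; Talay, D. The law of the Euler scheme for stochastic differential equations: II. Convergence rate of the density. *Monte Carlo Methods Appl.* **1996**, *2*, 93–128.
13. Gobet, E.; Labart, C. Sharp estimates for the convergence of the density of the Euler scheme in small time. *Electron. Commun. Probab.* **2008**, *13*, 352–363.
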